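# The Price of Non-Determinism in Transductive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive regret compares a learner with the images of its own action sequence under a family of weighted finite-state transducers. For $n$ states and $N$ experts, Mohri and Yang [2017] bounded it by $O(\sqrt{TnN\log N})$ when the input determines the state, and remarked that their results extend to fully non-deterministic transducers. We show that this bound does not extend to non-deterministic families whose weights vary. For the family of all $n$-state stochastic transducers, with any fixed $n\ge2$ and $N\ge4$, the minimax regret is $\Theta(\sqrt{T\log\log T})$, even for oblivious losses.

For adaptive adversaries and $N\ge14$, we also determine the minimax regret up to absolute constants in two regimes. With $C$ an absolute constant, it is $\Theta(\sqrt{Tn^3N\log\log T})$ when $C\le n\le(\log T)^{1/3}$ and $N\le\log T$, and it is $\Theta(\sqrt{Tn^2N\log T})$ when $C\log(nN)\le\log T\le n$. The main obstacle is that the input of the transducers is written by the learner. We overcome it with a forcing theorem, by which an adaptive adversary makes any low-regret learner execute a prescribed randomized program.

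## 1 Introduction

In prediction with expert advice, a learner repeatedly chooses among $N$ experts and is compared with a benchmark after $T$ rounds [Cesa-Bianchi and Lugosi, 2006]. An important group of benchmarks is obtained by modifying the learner's own actions. Swap regret allows modifications that depend on the current action [Blum and Mansour, 2007], and conditional swap regret lets them depend on a bounded history [Mohri and Yang, 2014]. The *transductive regret* of Mohri and Yang [2017] covers both by letting a weighted finite-state transducer (WFST) rewrite the action sequence.

Mohri and Yang [2017] obtained a regret in $O(\sqrt{TnN\log N})$ for families of $n$-state WFSTs that share a topology and differ in their outputs and weights. They require that transitions with the same origin and input label have the same destination. Their conclusion states, without details, that the results extend to fully non-deterministic WFSTs. This paper determines how far such an extension can go.

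The closest lower bounds we know concern modifications without memory. Ito [2020] proved a bound of $\Omega(\sqrt{TN\log N})$ for swap regret, Dagan et al. [2024] and Peng and Rubinstein [2024] treated large action sets, and Anagnostides et al. [2026] treated linear modifications. None of these bounds grows faster than $\sqrt T$ for a fixed family.

A second line of work studies the sensitivity of small automata to probabilities. It includes the coin problem [Brody and Verbin, 2010, Steinberger, 2013, Braverman et al., 2021] and the storage of information in the bias of a coin [Aaronson and Drucker, 2011]. We use ideas from this work, but they do not give a regret lower bound on their own. A transducer reveals the information in its weights only on carefully designed inputs, and here its input is chosen by the learner, who has every reason to avoid them.

We show that the learner cannot avoid them. We first prove that two states and four experts rule out a regret of order $\sqrt T$, even for oblivious losses (Section 3). We then prove a forcing theorem for adaptive adversaries (Section 4), and use it to obtain lower bounds in terms of $n$, $N$ and $T$ (Section 5). Finally, we give an upper bound that matches them in the two regimes stated in the abstract (Section 6). In the first regime, the dependence on the number of states is $n^{3/2}$ instead of $n^{1/2}$.

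## 2 Preliminaries and notation

Let $\Sigma$ be a set of $N$ experts. At round $t$, the algorithm selects a distribution $\mathsf p_t$, draws $x_t\sim\mathsf p_t$, and observes $\mathbf l_t\in[0,1]^N$. An *oblivious* adversary fixes the losses in advance. An *adaptive* adversary chooses $\mathbf l_t$, possibly at random, from the past actions and losses. Both know the algorithm.

A stochastic WFST $\mathcal T$ has an initial state and, for each state and input label, a distribution over pairs (output label, next state). All states are final. Let $\mathcal W_n$ be the family of all such WFSTs with at most $n$ states. Equivalently, $\mathcal W_n$ consists of all stochastic weightings of the complete non-deterministic topology.

For $h\in\Sigma^*$, let $\Phi_{\mathcal T}(h)$ be the stochastic matrix whose $(a,b)$ entry is the probability that $\mathcal T$ outputs $b$ on reading $a$ after $h$. The transductive regret is
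$$
\mathrm{Reg}_T=\max_{\mathcal T\in\mathcal W_n}\sum_{t=1}^T\Big(\mathsf p_t^\top\mathbf l_t-\mathsf p_t^\top\Phi_{\mathcal T}(x_{1:t-1})\,\mathbf l_t\Big).
$$
When the input determines the state, the sum is the one in Equation (2) of Mohri and Yang [2017]. We write $V_T(n,N)$ and $V_T^{\rm obl}(n,N)$ for the infimum over algorithms of the worst-case value of $\mathbb E\,\mathrm{Reg}_T$, against adaptive and oblivious adversaries respectively.

The sum is affine in the law of the initial state, so allowing a random initial state does not change the maximum. When a construction needs fewer than $N$ experts, the remaining ones are copies of an existing expert, with the same losses and transitions. We write $\mathrm{TV}$ for the total variation distance. Logarithms are natural and implicit constants are absolute, unless stated otherwise.

## 3 Lower bound for two states

With one state, transductive regret is swap regret, which is in $O(\sqrt T)$ for fixed $N$. A second state changes the rate.

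**Theorem 1.** *There are absolute constants $c,T_0>0$ such that, for all $n\ge2$, $N\ge4$ and $T\ge T_0$,*
$$V_T^{\rm obl}(n,N)\ge c\sqrt{T\log\log T}.$$

The proof is given in Appendix B. The transducer changes state at an unknown small rate while it reads a particular expert. A long run of that expert therefore compares the rate with a threshold, and the adversary can conduct a binary search over about $(\log T)^{1/3}$ scales.

The learner must be made to play these runs. Each time it complies, it earns negative regret against the other experts, which it can later spend on refusing. The adversary responds by giving each phase a much larger total stake than all previous phases together.

Since losses are bounded, this escalation supports only $O(\log T)$ phases. Our constructions for $n$ states need far longer programs, and thus a different mechanism.

## 4 Forcing the learner's actions

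### 4.1 Sources

Let $\Sigma=\Gamma\times\{\pm1\}$ and write $x_t=(g_t,s_t)$. We call $g_t$ the *control* and $s_t$ the *sign*. The alphabet $\Gamma$ contains $0$, $1$ and $\#$, and its other symbols are called *instructions*. We use losses of the form
$$
l_t(g,s)=\tfrac12f_t(g)+\tfrac14(1-sy_t),\qquad f_t\in\{0,1\}^\Gamma,\quad y_t\in\{\pm1\}.\tag{1}
$$

Fix integers $M,k\ge1$. Pad a word $h\in\Gamma^*$ on the left with $\#^M$, and write its end as
$$c_11^{\ell_1}c_21^{\ell_2}\cdots c_M1^{\ell_M},\qquad c_r\ne1,\quad \ell_r\ge0 .$$
The *signature* of $h$ records, for each $r$, the type of $c_r$ ($0$, $\#$ or instruction) and the number $\min\{\ell_r,k\}$. There are $(3k+3)^M$ signatures. An *$(M,k)$-source* assigns a distribution $q_\omega$ over $\Gamma$ to each signature $\omega$. We write $q(h)$ for the distribution assigned to the signature of $h$.

### 4.2 Forcing theorem

Let $h_t=g_{1:t-1}$, and let $\pi_t$ be the conditional law of $g_t$ given the past actions and losses. Given a source $q$ and $\delta\in(0,1)$, call round $t$ *deviant* if $\mathrm{TV}(\pi_t,q(h_t))>\delta$. The *forcing adversary* sets $f_t(g)=1_{\pi_t(g)>q(h_t)(g)}$ at deviant rounds, and $f_t=0$ at all other rounds.

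**Theorem 2.** *Let $G_0=16M(3k+3)^M/\delta$ and $\lambda=\log(4(k+1)^M/\delta)$. For every $(M,k)$-source, every algorithm and every choice of the labels $y_t$, the expected number of deviant rounds against the forcing adversary is at most $G\,\mathbb E\,\mathrm{Reg}_T$, where*

*(a) $G=G_0\,e^{\lambda Mk^2}$ if $n\ge M+1$;*

*(b) $G=G_0$ if $n\ge M(k+1)+1$.*

The proof is given in Appendix C. The choice of $f_t$ follows Hazan and Kale [2007], who used a low-regret learner to compute fixed points of a modification. Other ways of steering such learners are studied by Deng et al. [2019].

The new feature is that the number of states in part (a) does not depend on $k$. For example, fix $M=n-1$ and take $k=\lfloor(\log T)^{1/3}\rfloor$ and $\delta=1/\log T$. Then $G=T^{o(1)}$, so any learner with regret $T^{1-\Omega(1)}$ follows the source at almost every round. The learner is thus made to count up to $k$, although each transducer has a constant number of states. We achieve this with a mixture of transducers in which, after any history, the member designed for the current signature dominates all the others.

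## 5 Lower bounds for many states

**Theorem 3.** *There are absolute constants $C,c>0$ such that the following hold for $N\ge14$.*

*(a) If $C\le n\le(\log T)^{1/3}$ and $N\le\log T$, then $V_T(n,N)\ge c\sqrt{Tn^3N\log\log T}$.*

*(b) If $\min\{n,\log T\}\ge C\log(nN)$, then $V_T(n,N)\ge c\sqrt{Tn^2N\min\{n,\log T\}}$.*

The proof is given in Appendix D. We store many bits in each of $\Omega(n^2N)$ weights, and design a random input word after which the transducer's state reveals a chosen bit. The word implements a recursive bias amplifier, in the tradition of Valiant [1984] and Amano [2009]. Writing a line number before each instruction turns it into a source, to which Theorem 2 applies. The learner then reads out the stored bits itself, and with random labels $y_t$ it incurs a separate regret for each of them.

The forcing step is essential. Against the storing transducers alone, a learner that always plays $(\#,-1)$ has zero regret.

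## 6 Matching upper bound

**Theorem 4.** *For all $n,N\ge2$ and $T\ge16$, there is an algorithm such that, for every sequence of losses and sampled actions,*
$$\mathrm{Reg}_T=O\Big(\sqrt{T\big(nN\log N+n^2N\min\{n\log\log T,\ \log(nT)\}\big)}\Big).$$

The proof is given in Appendix E. Rounding the weights additively, as in Balle and Mohri [2016], costs about $\log T$ bits per weight. We round them multiplicatively and control the error with the argument of Brody and Verbin [2010] and Steinberger [2013]. We then combine hierarchical exponential weights [Cesa-Bianchi et al., 2017] with the fixed-point reduction of Gordon et al. [2008]. The algorithm is not computationally efficient.

Theorems 1, 3 and 4 give the following rates.

**Corollary 5.** *For fixed $n\ge2$ and $N\ge4$, both $V_T(n,N)$ and $V_T^{\rm obl}(n,N)$ are in $\Theta_{n,N}(\sqrt{T\log\log T})$. For $N\ge14$, with absolute implicit constants,*
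$$
V_T(n,N)=\begin{cases}\Theta\big(\sqrt{Tn^3N\log\log T}\big)&\text{if } C\le n\le(\log T)^{1/3}\text{ and }N\le\log T,\\[2pt]
\Theta\big(\sqrt{Tn^2N\log T}\big)&\text{if } C\log(nN)\le\log T\le n.\end{cases}
$$

Both non-determinism and varying weights are needed for these rates. If all members of a family share their state-transition probabilities, it suffices to compete with $N^{nN}$ output maps. Exponential weights and a fixed point then give a regret in $O(\sqrt{TnN\log N})$, so the bound of Mohri and Yang [2017] does extend under that narrower reading. In the same way, competing with all deterministic topologies at once costs only $O(\sqrt{TnN\log(nN)})$.

## 7 Conclusion

We showed that the $\sqrt T$ rate for transductive regret fails for non-deterministic WFSTs with varying weights, and determined the minimax regret against adaptive adversaries in two regimes. Elsewhere in the range of Theorem 3(b), our bounds differ by a factor $O(\sqrt{\log\log T})$. The constants in the conditions of our theorems are large, and we have not optimized them. The optimal dependence on $n$ for oblivious losses remains open.

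## A Two inequalities for random signs

By Khintchine's inequality, a sum $S$ of $L$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{L/2}$. We also use a standard maximal inequality.

**Lemma 6.** *Let each $y_t$ be a uniform sign independent of the past. For $z$ in a set of size $2^d$, let $e_t(z)$ be bounded variables determined before $y_t$, and let $v=\sum_t\max_ze_t(z)^2$. Then*
$$\mathbb E\max_z\sum_ty_te_t(z)\le\sqrt{2d\,\mathbb Ev}.$$

*Proof.* For each $z$ and $\eta>0$, we have $\mathbb E\exp(\eta\sum_ty_te_t(z)-\eta^2v/2)\le1$. Summing over $z$ and applying Jensen's inequality bounds the left-hand side by $d/\eta+\eta\,\mathbb Ev/2$. Optimize over $\eta$. ∎

## B Proof of Theorem 1

Let $a=\log T$, and set
$$d=\lfloor\tfrac13\log_2a\rfloor,\qquad K=2^d,\qquad L=\lfloor T/(3d)\rfloor,\qquad R=e^{\sqrt a}.$$
As $T\to\infty$, we have $a^{2K}=R^{o(1)}$ and $R^{3d}=T^{o(1)}$. We may assume that the algorithm has $\mathbb E\,\mathrm{Reg}_T\le T^{3/4}$ on every fixed loss sequence, since otherwise we are done.

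**Transducers.** The experts are $\mathsf r,\mathsf u,+,-$. Let $s(\pm)=\pm1$, $s(\mathsf r)=s(\mathsf u)=0$ and $\bar s_t=\mathbb E_{x\sim\mathsf p_t}s(x)$. For $0\le z<K$, the transducer $\mathcal T_z$ has states $-1$ (initial) and $+1$.

- On $\mathsf r$, it outputs $\mathsf r$ and moves from $+1$ to $-1$ with probability $a/L$.
- On $\mathsf u$, it outputs $\mathsf u$ and moves from $-1$ to $+1$ with probability $a^{2z+1}/L$.
- On $+$ or $-$, it outputs the sign of its state.

It makes no other moves. Let $m_t(z)$ be its expected state after reading $x_{1:t-1}$.

**Losses.** The adversary performs a binary search with random labels, as in Ben-David et al. [2009]. It keeps an interval of candidates, initially $\{0,\dots,K-1\}$. At stage $i\in[d]$, let $z_i$ be the smallest element of the upper half of the interval. The stage has three phases:

1. $L$ rounds with target set $\{\mathsf r\}$;
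2. $\lceil La^{-2z_i}\rceil$ rounds with target set $\{\mathsf u\}$;
3. $L$ *test rounds* with target set $\{+,-\}$.

At test rounds, $y_t$ is a fresh uniform sign. At other rounds, $y_t=0$. Let $S_i$ be the sum of the labels of stage $i$. The adversary keeps the upper half if $S_i\ge0$, and the lower half otherwise. Let $\sigma_i(z)=1$ if $z\ge z_i$, and $\sigma_i(z)=-1$ otherwise. The last candidate $z^*$ satisfies $\sigma_i(z^*)S_i=|S_i|$ for all $i$.

Number the phases $j=1,\dots,3d$, with lengths $L_j$ and target sets $A_j$. In phase $j$, the loss is
$$l_t(x)=\tfrac12\gamma_j1_{x\notin A_j}+\tfrac14\big(1-y_ts(x)\big),\qquad\gamma_j=R^jT^{3/4}/L_j.$$
Since $L_j=T^{1-o(1)}$, we have $\gamma_j\le1$ for large $T$. After the last phase, all losses are zero. The loss sequence depends only on the labels.

**The learner follows the targets.** Let $D_j$ be the number of rounds of phase $j$ with $x_t\notin A_j$. Replace all losses after phase $j$ by zero, and compare the learner with a constant expert in $A_j$. Our assumption applies to each such truncated sequence. On averaging over the labels, the terms containing $y_t$ vanish, and we obtain
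$$T^{3/4}\ge\tfrac12T^{3/4}\Big(R^j\,\mathbb E[D_j/L_j]-\sum_{1\le j'<j}R^{j'}\Big).$$
Hence $\mathbb E[D_j/L_j]\le2/R$, and $D=\sum_jD_j$ satisfies $\mathbb ED\le2T/R$.

**Regret.** Suppose first that every action lies in its target set, and consider a test round of stage $i$. If $z\ge z_i$, the state of $\mathcal T_z$ differs from $\sigma_i(z)$ with probability at most $e^{-a}$. If $z<z_i$, it does so with probability at most $e^{-a}+2/a$.

Changing one input symbol changes the law of the state by at most $a^{2K}/L$ in total variation. Thus, for arbitrary actions, the variable $e_t(z)=\sigma_i(z)-\mathsf p_t(\{+,-\})\,m_t(z)$ satisfies
$$|e_t(z)|\le1-\mathsf p_t(\{+,-\})+6/a+2Da^{2K}/L$$
at test rounds. Since $|e_t(z)|\le2$ and $\mathbb ED\le2T/R$, it follows that $\mathbb E\sum_t\max_ze_t(z)^2=o(T)$, where the sum is over test rounds.

The regret against $\mathcal T_{z^*}$ equals
$$\tfrac14\Big(\sum_i|S_i|-\sum_ty_te_t(z^*)-\sum_ty_t\bar s_t\Big).$$
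The last sum has mean zero. By Appendix A,
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac14\big(d\sqrt{L/2}-o(\sqrt{dT})\big)=\Omega(\sqrt{dT}).$$
Some realization of the labels attains at least this average, and it defines a fixed loss sequence. ∎

## C Proof of Theorem 2

**Part (a).** Let $\omega$ be a signature with types $\tau_1,\dots,\tau_M$ and lengths $j_1,\dots,j_M$. Define a transducer $\mathcal F_\omega$ with states $0,\dots,M$, whose moves depend only on the control.

- From state $0$, on a symbol of type $\tau_1$, it moves to state $1$ with probability $1/(2M)$.
- From a state $r\ge1$, on the symbol $1$, it stays at $r$ with probability $e^{-2\lambda(k-j_r)}$.
- From a state $1\le r<M$, on a symbol of type $\tau_{r+1}$, it moves to $r+1$.
- In all remaining cases, it moves to state $0$.

At state $M$, it replaces the control by a sample from $q_\omega$ and keeps the sign. At other states, it copies its input. Its initial law is the one reached from state $0$ by reading $\#^M$.

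Let $w_\omega(h)$ be the probability of state $M$ after $h$. Given the past actions and losses, the expected regret against $\mathcal F_\omega$ at round $t$ is
$$\tfrac12\,w_\omega(h_t)\,(\pi_t-q_\omega)\cdot f_t.\tag{2}$$

To be at a state $r\ge1$, the transducer must have left state $0$ on the $r$-th last symbol other than $1$. Each such state therefore has probability at most $1/(2M)$, and state $0$ always has probability at least $1/2$.

Let $h$ have run lengths $\ell_1,\dots,\ell_M$ and signature $\omega^*$, and set $\mu_\omega=\exp(-\lambda\sum_rj_r^2)\le1$. If the types of $\omega$ and $\omega^*$ differ, then $w_\omega(h)=0$. Otherwise,
$$\mu_\omega w_\omega(h)=\kappa_\omega(h)\prod_{r=1}^M\exp\Big(\lambda\big(\ell_r^2-2k\ell_r-(j_r-\ell_r)^2\big)\Big),\qquad\frac1{4M}\le\kappa_\omega(h)\le\frac1{2M}.$$

Over $j_r\in\{0,\dots,k\}$, the $r$-th factor is largest at $j_r=\min\{\ell_r,k\}$, where it is at least $e^{-\lambda k^2}$. Every other choice of $j_r$ loses a factor of at least $e^\lambda$. Therefore $W=\mu_{\omega^*}w_{\omega^*}(h)$ satisfies
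$$W\ge\frac{e^{-\lambda Mk^2}}{4M},\qquad\sum_{\omega\ne\omega^*}\mu_\omega w_\omega(h)\le2(k+1)^Me^{-\lambda}W=\frac\delta2W.$$

Multiply (2) by $\mu_\omega$ and sum over $\omega$. The result is zero at non-deviant rounds. At a deviant round, $(\pi_t-q_{\omega^*})\cdot f_t>\delta$, and every other inner product is at least $-1$. The result is then at least $\delta W/4\ge\delta e^{-\lambda Mk^2}/(16M)$.

The expected total of these weighted regrets over all rounds is at most $(3k+3)^M\,\mathbb E\,\mathrm{Reg}_T$. Here we used that $\mathrm{Reg}_T\ge0$, since $\mathcal W_n$ contains the identity. This proves (a).

**Part (b).** Replace each state $r\ge1$ by states $(r,0),\dots,(r,k)$ that count the current run of ones exactly, up to $k$. Allow the move to $(r+1,0)$ only from $(r,j_r)$, and modify the control only at $(M,j_M)$. Now $w_\omega(h)=0$ for $\omega\ne\omega^*$, and $w_{\omega^*}(h)\ge1/(4M)$. The same computation with $\mu_\omega=1$ proves (b). ∎

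## D Proof of Theorem 3

We prove a more general statement.

**Proposition 7.** *There is an absolute constant $C_1\ge1$ with the following property. Let $N\ge14$, $k\ge64$ and $m\ge1$ be integers with $(nN)^4\le k^m$. Assume that either*

*(a) $n\ge C_1m$ and $\log T\ge C_1m^2k^3$, or*

*(b) $n\ge C_1mk$ and $\log T\ge C_1mk$.*

*Then $V_T(n,N)=\Omega\big(\sqrt{Tn^2Nm\log k}\big)$.*

Theorem 3(a) follows with $m=\lfloor n/C_1\rfloor$ and $k=\lfloor(\log T)^{1/10}\rfloor$. Theorem 3(b) follows with $k=64$ and $m=\lfloor\min\{n,\log T\}/(64C_1)\rfloor$. In both cases, the hypotheses hold once $C$ is large enough. The implicit constants in the proof below do not depend on $C_1$.

### D.1 Storing bits in the weights

Take $|\Gamma|=\lfloor N/2\rfloor$. The instructions are three *generators* and a set $\Lambda$ of $\lfloor N/2\rfloor-6\ge N/15$ *data symbols*. Let
$$w=\lfloor n/2\rfloor,\qquad B=\lfloor\tfrac m4\log_2k\rfloor,\qquad K=2^B,\qquad d=|\Lambda|\,w^2B.$$
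Then $wK\le k^{m/2}$, $d\le k^m$ and $d=\Omega(n^2Nm\log k)$.

A *query* is a tuple $i=(c,u,v,j)\in\Lambda\times[w]^2\times[B]$. A vector $\sigma\in\{\pm1\}^d$ indexed by queries defines integers $z_{c,u,v}\in\{0,\dots,K-1\}$, where the $j$-th bit of $z_{c,u,v}$ is one exactly when $\sigma_{(c,u,v,j)}=1$.

The transducer $\mathcal P_\sigma$ has work states $1,\dots,w$, an initial state $\mathsf a$, states $\mathsf y_r,\mathsf n_r$ for $0\le r\le m+1$, and answer states $\oplus,\ominus$. These are $w+2m+7\le n$ states. It keeps the control, and outputs the sign $+1$ at $\oplus$ and $-1$ elsewhere. Its moves are as follows.

- The symbols $0$ and $1$ fix every state, and $\#$ sends every state to $\mathsf a$.
- A data symbol $c$ sends a work state $u$ to each work state $v$ with probability $z_{c,u,v}/(wK)$, and to $\mathsf n_0$ with the remaining probability. It fixes all other states.
- The generators act as a cyclic permutation of all states, a transposition of two consecutive states, and a *merge*, which sends one state to another and fixes the rest.

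Every permutation is a word of $O(n^3)$ generators. Every map from states to states is a product of at most $n$ conjugates of the merge and one permutation, and hence a word of $O(n^4)$ generators. We denote such a word by listing in brackets the states that the map moves.

### D.2 Reading one bit

Fix a query $i=(c,u,v,j)$ and a threshold $z_0\in\{0,\dots,K-1\}$. Write $z=z_{c,u,v}$ and $\theta=(z_0+\frac12)/(wK)$. We define random words $W_0,\dots,W_{m+1}$, whose laws do not depend on $\sigma$. Each occurrence of a word is sampled independently.

The word $W_0$ is

- $[\mathsf a\to u]\;c\;[v\to\mathsf y_0,\ \text{other work states}\to\mathsf n_0]$ with probability $1/2$;
- $[\mathsf a\to\mathsf y_0]$ with probability $(1-\theta)/2$;
- $[\mathsf a\to\mathsf n_0]$ with probability $\theta/2$.

Let $k_r=k$ for $1\le r\le m$, and let $k_{m+1}=mk$. The word $W_r$ is produced by a loop. At each iteration, with probability $\beta_r=1/(1+2^{k_r})$, append $[\mathsf a\to\mathsf n_r]$ and stop. Otherwise, append the *trial*
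$$\big(W_{r-1}\,[\mathsf y_{r-1}\to\mathsf a,\ \mathsf n_{r-1}\to\mathsf n_r]\big)^{k_r}\;[\mathsf a\to\mathsf y_r,\ \mathsf n_r\to\mathsf a].$$

By induction, $W_r$ sends $\mathsf a$ to $\mathsf y_r$ or $\mathsf n_r$, and it fixes the answer states and all $\mathsf y_{r'},\mathsf n_{r'}$ with $r'>r$. Let $\alpha_r=(1+\varepsilon_r)/2$ be the probability of reaching $\mathsf y_r$, over both the word and the transducer. Then $\varepsilon_0=(z-z_0-\frac12)/(wK)$.

A trial fixes $\mathsf y_r$. It sends $\mathsf a$ to $\mathsf y_r$ with probability $\alpha_{r-1}^{k_r}$, and back to $\mathsf a$ otherwise. Thus
$$\alpha_r=(1-\beta_r)\big(\alpha_{r-1}^{k_r}+(1-\alpha_{r-1}^{k_r})\alpha_r\big),$$
which gives
$$\varepsilon_r=\tanh\Big(\frac{k_r}2\log(1+\varepsilon_{r-1})\Big).$$
The sign of $\varepsilon_r$ is therefore preserved, and
$$|\varepsilon_r|\ge\tanh(k_r|\varepsilon_{r-1}|/4)\ge\min\{k_r|\varepsilon_{r-1}|/8,\ 1/2\}.$$
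Since $(k/8)^m\ge k^{m/2}\ge wK$, we get $|\varepsilon_m|\ge1/2$ and $|\varepsilon_{m+1}|\ge\tanh(mk/8)$. So, except with probability $e^{-mk/4}$, the word $W_{m+1}$ leads to $\mathsf y_{m+1}$ if $z>z_0$, and to $\mathsf n_{m+1}$ if $z\le z_0$.

The *program* draws a query uniformly. Then, for $z_0=0,\dots,K-1$ in turn, it writes $W_{m+1}$ followed by $[\mathsf y_{m+1}\to\mathsf a,\ \mathsf n_{m+1}\to\mathsf o]$. Here $\mathsf o=\oplus$ if the $j$-th bit of $z_0$ is one, and $\mathsf o=\ominus$ otherwise. If all comparisons are correct, the transducer enters an answer state at $z_0=z$, and its output sign is then $\sigma_i$.

Let $\mathrm{err}(\sigma)$ be the probability of a wrong final sign, given the query and the written word. It depends on $\sigma$ only through $z$. A union bound over $z$ and $z_0$ gives
$$\mathbb E\max_\sigma\mathrm{err}(\sigma)\le K^2e^{-mk/4}\le\big(\sqrt k\,e^{-k/4}\big)^m\le10^{-6}.\tag{3}$$
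Once finished, the program repeats a fixed data symbol forever. This does not change the state, which is then $\mathsf a$, $\oplus$ or $\ominus$.

### D.3 Turning the program into a source

Attach to each written instruction a *line*. The line records the query, the threshold $z_0$, the current place in the definitions above, the repetition counters of the enclosing trials, and the position within the current bracket. The final loop has one additional line.

Loops stop with fixed probabilities, so the successive lines form a Markov chain. Each line determines its instruction. The number of lines is
$$O(d\cdot K\cdot m\cdot k^m\,mk\cdot n^4)=k^{O(m)},$$
so we can name them by vectors $\ell\in\{0,\dots,k-1\}^D$ with $D=O(m)$.

Encode a line $\ell$ with instruction $c$ as the block $1^{\ell_1}0\cdots1^{\ell_D}0\,c$, and let $Z$ be the infinite concatenation of the blocks. The word $W_r$ contains $2^{k_r}$ trials in expectation. Hence the expected length of $Z$ before the final loop is $e^{O(mk)}$. Choose $A=e^{O(mk)}$ larger than this expectation, than $d$, and than $160$.

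Given a prefix $Z'$ of $Z$, the law of the next symbol depends only on the last complete block, if there is one, and on the partial block after it. Take $M=2D+2$. For any history ending in $\#Z'$, these two blocks can be read from the signature. Thus there is an $(M,k)$-source $q^0$ that gives this conditional law on all such histories. Define it arbitrarily on the remaining signatures, and set
$$L=A^3,\qquad\delta=A^{-5},\qquad q=\tfrac1L1_\#+\big(1-\tfrac1L\big)q^0,$$
where $1_\#$ is the point mass at $\#$.

We use the forcing adversary for $q$ and $\delta$, with independent uniform labels $y_t$. Theorem 2 applies, with $\log G=O(m^2k^3)$ in case (a) and $\log G=O(mk)$ in case (b). For $C_1$ large enough, $T^{1/4}\ge GA^5$. Since $d\le\sqrt T$, we may assume that $\mathbb E\,\mathrm{Reg}_T\le T^{3/4}$.

### D.4 The learner runs the program

Sample from $q(h)$ as $\psi(h,U)$, with $U$ uniform on $[0,1]$, in the following way. If $U\le1/L$, return $\#$. Otherwise, apply the inverse distribution function of $q^0(h)$ to the rescaled value of $U$.

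After $g_t$ is played, use fresh randomness to draw $U_t$ from a maximal coupling. Given the past actions, losses and $U_{1:t-1}$, the variable $U_t$ is then uniform, and $g_t\ne\psi(h_t,U_t)$ with probability $\mathrm{TV}(\pi_t,q(h_t))$. Call this event a *slip*. By Theorem 2, the expected number of slips is at most
$$\delta T+GT^{3/4}\le2T/A^5.$$

Define the *ideal* sequence by $g_t^\circ=\psi(g^\circ_{1:t-1},U_t)$, and call $t$ a *restart* if $U_t\le1/L$. The *episode* of a padded history is its suffix starting at the last $\#$. The ideal episodes consist of $\#$ followed by prefixes of independent copies of $Z$. We complete these copies with fresh randomness, and they are independent of the restart times.

Call round $t$ *good* if $h_t$ and $g^\circ_{1:t-1}$ have the same episode and its program has finished. Call it *bad* otherwise.

The two episodes agree unless a slip has occurred at or after the last restart. After a slip, the wait for the next restart has mean $L$. So the episodes differ at no more than $2TL/A^5=2T/A^2$ rounds in expectation. The ideal program is unfinished at no more than $(1+T/L)A\le2T/A^2$ rounds in expectation. Therefore
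$$\mathbb E[\text{number of bad rounds}]\le4T/A^2.\tag{4}$$

Let $i_t$ be the query named by the first block of the episode of $h_t$, or a fixed query if no such block exists. Let $m_t(\sigma)$ be the expected sign output by $\mathcal P_\sigma$ after $h_t$, and let $e_t(\sigma)=\sigma_{i_t}-m_t(\sigma)$. We always have $|e_t(\sigma)|\le2$. At good rounds, $|e_t(\sigma)|=2\,\mathrm{err}(\sigma)$ for the current copy of the program. By (3) and (4),
$$\mathbb E\sum_t\max_\sigma e_t(\sigma)^2\le16T/A^2+4\cdot10^{-6}\,T\le10^{-3}\,T.\tag{5}$$

Let $T_i$ be the number of rounds with $i_t=i$, and let $T_i^\circ$ be the number of rounds whose ideal episode has query $i$. Given the restart times, $T_i^\circ$ has mean $T/d$. Its conditional variance is at most the number of ordered pairs of rounds in a common ideal episode, and this number has expectation at most $2TL$. Together with (4), this gives
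$$\mathbb E\,(T/d-T_i)_+\le\sqrt{2TL}+4T/A^2\le5T/A^2.$$
Let $H=\lfloor T/(2d)\rfloor$. By Markov's inequality,
$$\Pr(T_i<H)\le10d/A^2\le1/16.\tag{6}$$

### D.5 Regret

Let $S_i=\sum_ty_t1_{i_t=i}$, and let $S_i'$ be the same sum stopped after $H$ occurrences of $i$. Since $i_t$ is determined before $y_t$, optional stopping gives $\mathbb E|S_i|\ge\mathbb E|S_i'|$.

Adding $(H-T_i)_+$ fresh signs to $S_i'$ yields a sum of $H$ independent signs. By (6), the added part has second moment at most $H/16$. Hence
$$\mathbb E|S_i|\ge\sqrt{H/2}-\sqrt H/4\ge0.3\sqrt{T/d}.$$

Choose $\sigma^*$ with $\sigma_i^*S_i=|S_i|$ for all $i$, and let $\bar s_t$ be the mean sign under $\mathsf p_t$. Since $\mathcal P_{\sigma^*}$ keeps the control, the term $f_t$ in (1) cancels, and the regret against it is
$$\tfrac14\Big(\sum_i|S_i|-\sum_ty_te_t(\sigma^*)-\sum_ty_t\bar s_t\Big).$$
The last sum has mean zero. By Lemma 6 and (5), the middle sum has mean at most $0.05\sqrt{dT}$. Thus $\mathbb E\,\mathrm{Reg}_T\ge\sqrt{dT}/16$, which proves Proposition 7. ∎

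## E Proof of Theorem 4

### E.1 Sensitivity to the weights

Let $b=\lceil2\log_2T\rceil+1$ and $J=\min\{b^n,T\}$. The first part of the next proof is the collision and interleaving argument of Brody and Verbin [2010] and Steinberger [2013].

**Lemma 8.** *Let $A_t,B_t$, for $t\le T'\le T$, be $n\times n$ stochastic matrices with $|A_t-B_t|\le\beta\min\{A_t,B_t\}$ entrywise. Then corresponding rows of $A_1\cdots A_{T'}$ and $B_1\cdots B_{T'}$ are at total variation distance at most $\beta J$.*

*Proof.* Consider functions of at most $T$ independent uniform signs $\xi_t$ of the form
$$F(\xi)=f\big(\varphi_{T'}^{\xi_{T'}}\circ\cdots\circ\varphi_1^{\xi_1}(u_0)\big),\qquad\varphi_t^\pm\colon[n]\to[n],\quad f\colon[n]\to[0,1].$$
Let $J_n$ be the supremum of $\sum_t\mathbb E[\xi_tF]$ over such functions. Each term is at most $1/2$, and $J_1=0$. We claim that $J_n\le b(J_{n-1}+1)$. It then follows that $J_n\le J$.

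Let $\nu_t$ be the law of the state after step $t$, and let $f_t(v)$ be the expected output starting from state $v$ after step $t$. Then
$$\mathbb E[\xi_tF]=\tfrac12\sum_u\nu_{t-1}(u)\big(f_t(\varphi_t^+(u))-f_t(\varphi_t^-(u))\big).$$
Exchanging $\varphi_t^+(u)$ and $\varphi_t^-(u)$ changes none of the $\nu$'s or $f$'s, so we may assume that all these differences are non-negative. If both maps of a step are bijections, its differences sum to zero over $u$, so they all vanish. Call the other steps *active*.

Split the active steps into $b$ classes according to their rank modulo $b$. Consider one class $t_1<\dots<t_r$, and condition on all signs except $\xi_{t_1},\dots,\xi_{t_{r-1}}$. Between consecutive members of the class there are $b-1$ active steps. With probability at least $1-T2^{1-b}\ge1-1/T$, a non-bijective map is applied in every such gap.

In that case, at most $n-1$ states are reachable just before each $t_i$, so the restricted function has the same form with $n-1$ states. The class therefore contributes at most $J_{n-1}+\frac1T\cdot\frac T2+\frac12$, where the last term accounts for $t_r$. This proves the claim.

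Now let $C_t(s)=A_t+s(B_t-A_t)$ for $s\in[0,1]$. By the hypothesis, both matrices $C_t(s)\pm(B_t-A_t)/\beta$ are stochastic. Draw the values of $\varphi_t^\pm$ independently from their rows. The derivative in $s$ of $(C_1(s)\cdots C_{T'}(s)f)(u_0)$ equals $\beta$ times the average of $\sum_t\mathbb E[\xi_tF]$ over these maps, so it is at most $\beta J$. Integrating over $s$ and maximizing over $f$ proves the lemma. ∎

### E.2 Covering the family

The matrix $\Phi_{\mathcal T}(h)$ depends only on the state-transition matrices of $\mathcal T$ and on its marginal output distributions, and it is affine in the latter. It therefore suffices to compete with transducers that start at state $1$ and have one of the $N^{nN}$ deterministic output maps. Define the distance between two transducers as the largest total variation distance between corresponding rows of their matrices $\Phi(h)$, over $|h|<T$.

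Fix $\epsilon\in(0,1)$ and let $\beta=\epsilon/(2nJ)$. In each row of each transition matrix, designate a largest entry, which is at least $1/n$. Round the row in two steps.

1. Move every other entry smaller than $\epsilon/(2nT)$ onto the designated entry. Over $T$ steps, this changes the law of the state by at most $\epsilon/2$.
2. Round the remaining non-designated positive entries down to integer powers of $1+\beta$, and add the excess to the designated entry. Lemma 8 applies with parameter $n\beta$, so this also changes the law of the state by at most $\epsilon/2$.

Each rounded entry takes one of $O(\beta^{-1}\log(2nT/\epsilon))$ values. We obtain an $\epsilon$-cover whose size has logarithm at most
$$nN\log N+O\Big(n^2N\big(\min\{n\log\log T,\ \log(nT)\}+\log(1/\epsilon)\big)\Big).\tag{7}$$

### E.3 Algorithm

Let $\mathcal N_j$ be such a cover for $\epsilon=2^{-j}$, where $1\le j\le j^*=\lceil\log_2T\rceil$, and let $\mathcal N_0$ consist of one transducer. Attach each element of $\mathcal N_j$ to a nearest element of $\mathcal N_{j-1}$, and keep only the resulting paths from depth $j^*$ to the root. Every leaf below a node of depth $j$ is within distance $2^{1-j}$ of that node.

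At round $t$, each leaf $\mathcal T$ proposes the matrix $\Phi_{\mathcal T}(x_{1:t-1})$. Each internal node proposes the average of its children's matrices under exponential weights. The algorithm plays a stationary distribution $\mathsf p_t$ of the root's matrix, and a matrix $\Phi$ is charged the loss $\mathsf p_t^\top\Phi\,\mathbf l_t$. By stationarity, the root and the algorithm have the same loss.

At each round, the losses of the children of a node of depth $j$ lie in an interval of length $2^{2-j}$. By the standard bound for exponential weights [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2], with the learning rate tuned to this length, the node's regret against any child is at most $2^{2-j}\sqrt{(T/2)\log|\mathcal N_{j+1}|}$. Summing along the path to a leaf nearest to the best transducer gives
$$\mathrm{Reg}_T\le T2^{-j^*}+\sum_{j=0}^{j^*-1}2^{2-j}\sqrt{(T/2)\log|\mathcal N_{j+1}|}.$$
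Substituting (7) proves the theorem. ∎
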